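\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\op}{o_{\mathrm{P}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Leb}{\operatorname{Leb}}

\title{Every Diffusion Bandit Experiment Is a Subsequential Limit\\ of Fixed-Gap Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
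\noindent
\citet{awz2025b} proved that a bandit with fixed gaps and a unique optimal arm is Locally Asymptotically Normal (LAN), provided its normalized pull counts converge to positive constants. We show that normality can fail completely once Thompson sampling exploits a restriction across arms. Our model has Gaussian rewards, a control arm, and two groups of at least two arms whose effects share a sign within each group. For a generic smooth prior, in the sense of Baire category, and at Lebesgue-almost every parameter for which the control is optimal, the subsequential limits of the local experiment for one group are exactly the continuous-time Gaussian bandit experiments under all adaptive policies. Every probability law is then a subsequential limit law of the $t$-statistic of each suboptimal arm, and the coverage of Wald intervals has limit inferior zero. We also give a three-armed example with a uniform prior in which, at one parameter with distinct means, the whole sequence has a non-normal limit.
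\end{abstract}

\section{Introduction}

An agent faces $K$ arms, labelled $0,\dots,K-1$. In round $t$ she pulls an arm $A_t$ and observes a reward $Y_t$. The reward distributions are indexed by one parameter $\theta$ in an open set $\Theta$, so that an observation on one arm may carry information about the others. We ask what the local statistical experiment looks like after $T$ rounds when $\theta$ is fixed and one arm is strictly best.

The existing answers form a dichotomy. If the best arms are tied, or differ by $O(T^{-1/2})$, the limit is a controlled diffusion and the usual statistics need not be normal; see \citet{zhang2020}, \citet{hirano2023}, \citet{kuang2024}, \citet{adusumilli2025} and \citet{awz2025a}. If the gaps are fixed, \citet{awz2025b} obtain the LAN property for general models that are differentiable in quadratic mean. In the logarithmic regime they assume that the number of pulls of each suboptimal arm, divided by $\log T$, converges to a positive constant. \citet{shen2026} obtain LAN under a directional form of such stability. For Gaussian Thompson sampling with independent priors, stability was verified by \citet{fan2022}, and \citet{han2026} showed that it fails only for tied optimal arms. All this suggests that ties are the only source of non-standard behavior, and hence that such behavior is confined to a Lebesgue-null set of parameters.

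A sampler with independent priors, however, ignores any link between the arms. Thompson sampling with the posterior of the actual model uses these links, and can have smaller regret \citep{gopalan2014}; see \citet{wang2026} for a recent variant. We show that for this sampler the dichotomy is false.

We use Gaussian rewards and a simple link. Arm~$0$ is a control. The other arms are variants of two treatments, with at least two variants each, and the variants of one treatment are either all better or all worse than the control. Suppose both treatments are in fact worse. For every smooth prior that is positive on $\Theta$, the total exploration of each treatment obeys a law of large numbers at rate $\log T$. This forces every limit experiment for the variants of one treatment to be a continuous-time Gaussian bandit experiment with unit horizon (Proposition~\ref{prop:budget}). Our main result, Theorem~\ref{thm:main}, says that there is no other constraint. For a residual set of smooth priors, and at almost every such parameter, \emph{every} one of these experiments occurs along a subsequence of horizons. Thus a single sampler at a single parameter has among its limits Gaussian shifts, the equal-arms diffusion experiments, and experiments with optional stopping. Its $t$-statistics have every probability law as a subsequential limit (Corollary~\ref{cor:t}).

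That this happens almost everywhere should be compared with the classical principle that locally asymptotically quadratic experiments, when they converge at each parameter, have mixed normal limits at almost every parameter \citep[Chapter~6]{lecam2000}. Here the subsequence depends on the parameter, and Proposition~\ref{prop:cal} shows that Wald intervals remain correct on average over geometrically spaced sample sizes. Genericity is meant topologically, as in the theorem of \citet{freedman1965} on posteriors for infinite-dimensional multinomials, which suggested the form of our statement. It does not assert that a given conventional prior misbehaves. For that reason we also work out a non-normal limit under a uniform prior.

Section~\ref{sec:ass} introduces the model and the sampler. Section~\ref{sec:limit} determines the limit experiments. Section~\ref{sec:example} contains the example with a uniform prior.

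\section{Assumptions}\label{sec:ass}

Write $\theta=(\mu_0,\delta)$ with $\delta=(\delta_1,\dots,\delta_{K-1})$, and let $\mu_k=\mu_0+\delta_k$ for $k\neq0$.

\begin{assumption}\label{ass:model}
\begin{itemize}
\item[(a)] The rewards of arm $k$ are i.i.d.\ $\mathcal N(\mu_k,1)$, independently across arms.
\item[(b)] The arms $1,\dots,K-1$ are partitioned into groups $G_1$ and $G_2$, each with at least two arms, and
\[
\Theta=(-1,1)\times\prod_{G\in\{G_1,G_2\}}\big((-1,0)^G\cup(0,1)^G\big).
\]
\end{itemize}
\end{assumption}

We study parameters in $\Theta_-=(-1,1)\times(-1,0)^{K-1}$. On this set arm $0$ is the unique optimal arm, and the gaps are $\Delta_k=-\delta_k\in(0,1)$. Let $\cF_t$ be generated by the actions and rewards of the first $t$ rounds.

\begin{assumption}\label{ass:ts}
The agent uses the rule of \citet{thompson1933} with a prior density $\pi$ on $\Theta$ and the true likelihood. That is, given $\cF_t$, she pulls arm $k$ in round $t+1$ with the posterior probability $p_k(t)$ that arm $k$ has the largest mean.
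\end{assumption}

Let $\cP$ be the set of $C^\infty$ probability densities on $\R^K$ that vanish outside $\Theta$, with the topology of uniform convergence of every derivative. It is a closed subset of a Fr\'echet space, hence a Baire space. A subset is \emph{residual} if it contains a countable intersection of dense open sets.

\begin{remark}\label{rem:priors}
The priors that are positive on a given compact subset of $\Theta$ form a dense open set. Hence those that are positive on all of $\Theta$ are residual. The priors with compact support in $\Theta$ are dense. Indeed, $\Theta$ is a union of four boxes and every $\pi\in\cP$ vanishes to infinite order on their boundaries, so we may multiply by cutoff functions and renormalize.
\end{remark}

\begin{remark}
On $\Theta_-$ the model satisfies Assumption~1 of \citet{awz2025b}, and the sampler satisfies their Assumption~2(a). What will fail is their assumption that the normalized pull counts converge.
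\end{remark}

\section{Limit Experiments}\label{sec:limit}

Section~\ref{sec:budget} shows that every limit is a diffusion bandit experiment. Section~\ref{sec:program} shows that a small change in the prior makes the sampler follow a prescribed policy. Section~\ref{sec:main} combines the two, and Section~\ref{sec:cal} records what remains of classical inference.

Let $D_{k,t}$ be the number of pulls of arm $k$ in the first $t$ rounds, let $N_t=\sum_{k\ne0}D_{k,t}$, and let $S_{k,t}=\sum_{i\le t}\ind\{A_i=k\}(Y_i-\mu_k)$. For a horizon $T$ put
\[
n=\log T,\qquad n_0=T,\qquad n_k=\frac{2n}{\Delta_k^2}\quad(k\neq0),
\]
and
\[
s_k(t)=\frac{S_{k,t}}{\sqrt{n_k}},\qquad d_k(t)=\frac{D_{k,t}}{n_k},\qquad u(t)=\frac{\log t}{n}.
\]
We may draw the successive rewards of each arm in advance. Then
\begin{equation}\label{eq:stack}
s_k(t)=B_k(d_k(t))
\end{equation}
for independent standard Brownian motions $B_k$. We write $\cL_T(\pi,\theta)$ for the law of $(s_k(T),d_k(T))_{0\le k<K}$. The \emph{local experiment} at $\theta$ consists of the laws of the first $T$ rounds under $\theta+(h_k/\sqrt{n_k})_k$, for $h\in\R^K$. Up to constants, these are the rates used by \citet{awz2025b}.

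Next we define the candidate limits. Let $(W_k)_{k\in G_1}$ be a standard Brownian motion on an arbitrary filtered probability space. Let $\psi(u)$, $u\in[0,1]$, be a progressively measurable probability vector on $G_1$. Let $\cM$ be the set of all laws of
\[
(s_k,d_k)_{k\in G_1},\qquad s_k=\int_0^1\sqrt{\psi_k}\,\dd W_k,\quad d_k=\int_0^1\psi_k\,\dd u .
\]
The \emph{diffusion bandit experiment} with law $\nu\in\cM$ has likelihood ratios $\exp\sum_{k\in G_1}(h_ks_k-h_k^2d_k/2)$ with respect to $h=0$. It describes a continuous-time bandit with drifts $h_k$ that is run under the policy $\psi$. Constant policies give Gaussian shifts. Feedback policies give the equal-arms limits of \citet{awz2025a} for unit-variance Gaussian arms without contexts.

We extend a law $\nu$ of $(s_k,d_k)_{k\in G_1}$ to a law $\bar\nu$ for all arms. To do so, set $d_0=1$ and $d_k=1/|G_2|$ for $k\in G_2$, and for these arms draw $s_k\sim\mathcal N(0,d_k)$ independently of everything else.

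\subsection{Quadratic expansion and the exploration budget}\label{sec:budget}

The two lemmas in this subsection do not use Assumption~\ref{ass:model}(b). Denote a generic parameter by $(m,x)$, where $m$ is the control mean and $x$ is the vector of effects. Call a sequence $(\pi_T,\theta_T)$ \emph{regular} if there is a $c_0>0$ such that:
\begin{itemize}
\item the densities $\pi_T$ are bounded by $1/c_0$ and supported in a fixed bounded subset of $\{|m|\le1\}$;
\item on the cube of radius $c_0$ around $\theta_T$, we have $\pi_T\ge c_0$ and arm $0$ is optimal.
\end{itemize}
We suppress the index $T$ on the true parameter. ``With high probability'' means with probability tending to one. Define
\[
\Lambda_t(x)=\sum_{k\ne0}\Big((x_k-\delta_k)S_{k,t}-\tfrac12(x_k-\delta_k)^2D_{k,t}\Big).
\]
The idea of tracking posterior masses through such exponents is taken from \citet{gopalan2014} and \citet{russo2020}.

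\begin{lemma}\label{lem:post}
Along a regular sequence there is a constant $C$ such that, for each fixed $\eta\in(0,1)$, the following statements hold with high probability, uniformly in $t\in[T^\eta,T]$.
\begin{itemize}
\item[(a)] $N_t\le C\log t$, and $S_{k,t}^2\le D_{k,t}\log^2n$ for all $k$.
\item[(b)] $\Lambda_t\le K\log^2n$. On bounded sets, $\Lambda_t$ is $O(n)$-Lipschitz and
\[
\Lambda_t(x)=-\tfrac12\sum_{k\neq0}(x_k-\delta_k)^2D_{k,t}+o(n).
\]
\item[(c)] Let $\ell_t$ be the log-likelihood ratio of $(m,x)$ against the true parameter. There is a $Z_t=\exp(O(\log^2n))$ such that
\[
\frac{\int\chi(m)f(x)e^{\ell_t(m,x)}\,\dd m\,\dd x}{\int\pi_Te^{\ell_t}}
=(1+o(1))\,Z_t\int f e^{\Lambda_t}.
\]
This is uniform over $f\ge0$ supported in a fixed bounded set, and over $\chi:\R\to[0,1]$ that vanish outside $[-1,1]$ and equal one within a fixed distance of $\mu_0$.
\end{itemize}
\end{lemma}

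\begin{proof}
Put $\Xi_t=\sum_kS_{k,t}^2/D_{k,t}$, with $0/0=0$. By the law of the iterated logarithm, $\Xi_t\le\xi\log\log(t+20)$ for all $t$. Here $\xi$ is a finite function of the pre-drawn noise, and its law does not depend on $(\pi_T,\theta_T)$. This gives the second claim in (a).

For a candidate parameter let $y_k$ be its mean for arm $k$ minus $\mu_k$, and let $H=\sum_kD_{k,t}y_k^2/2$. The inequality $|yS|\le Dy^2/4+S^2/D$ gives
\[
-\tfrac32H-\Xi_t\le\ell_t\le-\tfrac12H+\Xi_t .
\]
Let $V=\prod_k(1+D_{k,t})^{-1/2}$. On the box $|y_k|\le(c_0/2)(1+D_{k,t})^{-1/2}$ arm $0$ is optimal, and the integral of $\pi_Te^{\ell_t}$ over this box is at least $cVe^{-\Xi_t}$. The integral over any set $U$ is at most $CV\exp(\Xi_t-\inf_UH/4)$. Where arm $k\neq0$ is optimal, we have $y_k-y_0\ge\Delta_k\ge c_0$, so that $H\ge c\min(D_{0,t},D_{k,t})$. Therefore
\[
p_0(t)\ge ce^{-2\Xi_t},\qquad p_k(t)\le C\exp\big(2\Xi_t-c\min(D_{0,t},D_{k,t})\big).
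\]
Condition on the pre-drawn noise, with $\xi$ below a fixed bound. Actions are still drawn with the probabilities $p_k(t)$, and $p_0(t)\ge t^{-1/4}$ for large $t$. Consider two events: that $D_{0,t}\ge\sqrt t$ for all $t\ge t_0$, and that no arm with $p_k(t)<t^{-2}$ is pulled in a round $t+1>t_0$. Their probabilities tend to one as $t_0\to\infty$, uniformly along the sequence. For the first, compare with independent Bernoulli variables; for the second, use a union bound. On both events, and for large $t_0$, a pull of $k\ne0$ in round $t+1>t_0$ requires $D_{k,t}\le C\log t$. So $\sup_t(N_t-CK\log t)$ is bounded in probability. This proves (a), and (b) follows from (a).

For (c), write
\[
\ell_t(\mu_0+y,x)=yS_{0,t}-\tfrac12y^2D_{0,t}+\Lambda_t(x+y\ind).
\]
By (a), the exponential of the first two terms is a constant $Z_t'$ times a normal density with mean $o(t^{-1/3})$ and variance at most $2/t$. For $|y|\le t^{-1/3}$, the last term equals $\Lambda_t(x)+o(1)$ by (b). The remaining $y$ have normal probability at most $2\exp(-ct^{1/3})$, and for them the last term changes by $O(n)$. Since $t\ge e^{\eta n}$, the numerator in (c) equals $(1+o(1))Z_t'\int fe^{\Lambda_t}$.

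Apply this formula to the upper and lower bounds on $\pi_T$. For the upper bound use $\Lambda_t\le K\log^2n$, and for the lower bound integrate over $|x-\delta|\le1/n$. The denominator is thus $Z_t'\exp(O(\log^2n))$.
\end{proof}

For a set $G$ of suboptimal arms, let
\[
P_G(t)=\sum_{k\in G}p_k(t),\qquad J_G(t)=\tfrac12\sum_{k\in G}\Delta_k^2D_{k,t},\qquad v_G(t)=\frac{J_G(t)}{n}=\sum_{k\in G}d_k(t).
\]

\begin{lemma}\label{lem:clock}
Consider a regular sequence. Suppose that, for every $\eta\in(0,1)$, we have $\log P_G(t)=-J_G(t)+\op(n)$ uniformly in $t\in[T^\eta,T]$. Then
\begin{equation}\label{eq:clock}
\max_{1\le t\le T}|v_G(t)-u(t)|=\op(1).
\end{equation}
\end{lemma}

\begin{proof}
All statements hold with high probability. Fix $\eta$. By Lemma~\ref{lem:post}(a), $J_G(t)\le C\eta n$ for $t\le\lceil T^\eta\rceil$. Since $\sum_{t\ge T^\eta}t^{-1-\eta}\to0$, every later pull in $G$ is made when $P_G(t)\ge t^{-1-\eta}$, hence when $J_G(t)\le\log t+2\eta n$. It follows that $v_G\le u+C\eta$ throughout.

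Conversely, fix $a\in(0,1]$ and let $t=\lfloor T^a\rfloor$. If $v_G(t)\le a-\eta$, then $\sum_{t/2\le i<t}P_G(i)\ge T^{\eta/2}$, because $J_G$ is nondecreasing. The process $\exp(\frac12\sum_{i<t}P_G(i)-N_t)$ is a supermartingale, and $N_t\le Cn$. By Markov's inequality, this case has vanishing probability. A finite grid of values of $a$ and monotonicity complete the proof.
\end{proof}

\begin{proposition}\label{prop:budget}
Let Assumptions~\ref{ass:model}--\ref{ass:ts} hold, let $\pi\in\cP$ be positive on $\Theta$, and let $\theta\in\Theta_-$. Then \eqref{eq:clock} holds for $G_1$ and $G_2$, and the local log-likelihood ratios equal
\begin{equation}\label{eq:laq}
\sum_{k=0}^{K-1}\Big(h_ks_k(T)-\tfrac12h_k^2d_k(T)\Big)+\op(1).
\end{equation}
The laws of $(s_k(T),d_k(T))_{k\in G_1}$ are tight, and all their limit points belong to $\cM$.
\end{proposition}

\begin{proof}
The constant sequence $(\pi,\theta)$ is regular. Let $G$ be one of the groups. If an arm of $G$ is optimal under $(m,x)\in\Theta$, then $x_k>0$ for \emph{all} $k\in G$. So Lemma~\ref{lem:post} gives
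\begin{equation}\label{eq:upper}
\log P_G(t)\le-J_G(t)+\op(n).
\end{equation}
For small $\varepsilon>0$, consider the set on which $|m-\mu_0|\le\varepsilon$, $x_k\in[\varepsilon,2\varepsilon]$ for $k\in G$, and $|x_k-\delta_k|\le\varepsilon$ for the other group. On this set $\pi$ is bounded below, which gives $\log P_G(t)\ge-J_G(t)-C\varepsilon n-\op(n)$. Lemma~\ref{lem:clock} yields \eqref{eq:clock}, and tightness follows from \eqref{eq:stack}. The exact log-likelihood ratio is the sum in \eqref{eq:laq}, with $h_k+h_0\sqrt{n_k/T}$ in place of $h_k$ for $k\ne0$. This proves \eqref{eq:laq}.

Consider $(s_k,d_k)_{k\in G_1}$ at the times $\lfloor T^u\rfloor$, $u\in[0,1]$, stopped when $v_{G_1}$ first exceeds $2$. The stopping is inactive with high probability. By \eqref{eq:stack} and \eqref{eq:clock}, these processes are tight and have continuous limits. The processes $s_k$ and $s_js_k-\ind\{j=k\}d_k$ are martingales. They are uniformly bounded in $L^2$, since $|s_k|\le\max_{v\le3}|B_k(v)|$ for large $T$. In any limit, therefore, the $s_k$ are orthogonal continuous martingales with quadratic variations $d_k$, and $\sum_{k\in G_1}d_k(u)=u$. Each $d_k$ is then Lipschitz. With $\psi_k$ its derivative, the martingale representation theorem \citep[Theorem~3.4.2]{karatzas1991} gives $s_k=\int\sqrt{\psi_k}\,\dd W_k$ on an extension of the probability space.
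\end{proof}

\begin{remark}
By \eqref{eq:clock}, the regret $\sum_{k\neq0}\Delta_kD_{k,T}$ is at most $(\sum_G\max_{k\in G}2/\Delta_k+\op(1))\log T$. This constant is strictly below the constant $\sum_{k\neq0}2/\Delta_k$ of \citet{lai1985} for unrelated arms. So the agent does gain from using the sign restriction.
\end{remark}

\begin{remark}
Drop the sign restriction and take $\Theta=(-1,1)^K$. The proof of \eqref{eq:clock} then applies to each singleton $G=\{k\}$ and gives $d_k(T)\to1$ in probability. Hence LAN holds on $\Theta_-$ for every bounded continuous prior that is positive on $\Theta$. The behavior found below is therefore due to the link between the arms, and not to Baire category alone.
\end{remark}

\subsection{Priors that implement a batch rule}\label{sec:program}

A \emph{batch rule} has times $0=u_0<\dots<u_R=1$ and finitely many \emph{queries} $(r_i,j_i,a_i)$, $i=1,\dots,I$, where $1\le r_1\le\dots\le r_I<R$, $j_i\in G_1$ and $a_i\in\R$. On $[u_r,u_{r+1})$ it uses a strictly positive probability vector $\alpha_r$ on $G_1$. Let $d^\circ(u)$ be the allocation accumulated up to time $u$. The answer to query $i$ is
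\[
\sigma_i^\circ=\operatorname{sign}\big(B_{j_i}(v)/v-a_i\big)\quad\text{at } v=d^\circ_{j_i}(u_{r_i}).
\]
The vector $\alpha_r$ must be a deterministic function of the answers to the queries with $r_i\le r$. The \emph{terminal law} of the rule is the law of $(B_k(d_k^\circ(1)),d_k^\circ(1))_{k\in G_1}$.

\begin{lemma}\label{lem:batch}
Every $\nu\in\cM$ is a weak limit of terminal laws of batch rules.
\end{lemma}

\begin{proof}
On a fine time grid, replace $\psi$ by its average over the preceding interval, and round the result to a finite set of strictly positive probability vectors. Use the uniform vector on the first interval. This approximates $\psi$ in $L^1(\dd u\otimes\mathrm P)$. By It\^o's isometry and $(\sqrt a-\sqrt b)^2\le|a-b|$, it also approximates $\nu$.

For the resulting step policy, the increments of $s$ over a stage are, given the past, independent centered normal variables whose variances are the allocations. The terminal law is thus determined by the conditional law of each allocation given the earlier allocations and increments. We can therefore realize it with increments taken from the $B_k$, and with allocations that are Borel functions of the earlier increments and one independent uniform variable.

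To remove the uniform variable, prepend a short stage with equal allocation and generate the variable from one of its increments. Then run the previous policy, rescaled, in the remaining time. The terminal law changes arbitrarily little. By induction over the stages, each allocation is now a finite-valued Borel function of the sample means $B_k(d_k^\circ)/d_k^\circ$ at the earlier grid times. Outside an event of arbitrarily small probability, such a function agrees with a function of finitely many threshold comparisons. Run on the same $B_k$, the two policies coincide until their first disagreement.
\end{proof}

Let $\rho$ be the Prokhorov distance for the maximum norm. For an open cube $Q$ with closure in $\Theta_-$, let $\cP_Q$ consist of those $\pi\in\cP$ that have compact support in $\Theta$ and are positive on the closure of $Q$. By Remark~\ref{rem:priors}, $\cP_Q$ is dense in $\cP$.

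\begin{proposition}\label{prop:program}
Let Assumptions~\ref{ass:model}--\ref{ass:ts} hold. Fix a batch rule with terminal law $\nu$, a number $\varepsilon\in(0,1)$ and a point $\theta^\circ\in\Theta_-$. There are $\gamma>0$ and $M>2\gamma$ with the following property. The open cube $Q$ of radius $\gamma$ around $\theta^\circ$ has closure in $\Theta_-$, and for every $\pi\in\cP_Q$ there are $\pi_T\in\cP_Q$ with $\pi_T\to\pi$ such that, for all large $T$,
\[
\rho\big(\cL_T(\pi_T,\theta),\bar\nu\big)\le\varepsilon
\quad\text{for all }\theta\in E_T,
\]
where
\[
E_T=\big\{\theta\in Q:\ \operatorname{dist}(\sqrt n\,\delta_k,M\mathbb Z)\le\gamma\text{ for all }k\neq0\big\}.
\]
\end{proposition}

The construction rests on the following observation. When the sampler explores one group, its posterior draw has all effects of that group just above zero, and the effects of the other group close to the truth. A prior can be shaped so that the latter coordinates reveal the other group's pull counts, as well as one bit about each of its sample means. The same prior then decides which of the nearly tied arms is pulled. A group does not read its own sample means in this way. We therefore let $G_2$ read the sample means of $G_1$ and store the answers in its pull counts, from which $G_1$ retrieves them.

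\begin{proof}
It suffices to treat an arbitrary sequence $\theta_T\in E_T$. The constants $c$, $C$ and those implied by $O(\cdot)$ depend only on the batch rule, $\theta^\circ$ and $K$, unless we say otherwise. We choose, in this order, $(b,\kappa,\zeta)$, $\eta$, $\gamma$, $L$ and $M$. None of these depends on $\pi$ or $T$.

\medskip\noindent\emph{Step 1: a good event.}
Run the batch rule on the Brownian motions in \eqref{eq:stack}. The numbers $d^\circ_{j_i}(u_{r_i})$ take finitely many positive values, so almost surely no query is tied. By continuity there are $b<\infty$, $\kappa>0$ and $\zeta\in(0,\varepsilon)$ such that the following holds with probability at least $1-\varepsilon/2$.
\begin{itemize}
\item[(i)] For all $k$ and all $v,v'\in[0,2]$ with $|v-v'|\le\zeta$, we have $|B_k(v)|\le b$ and $|B_k(v)-B_k(v')|\le\varepsilon$.
\item[(ii)] For each query $i$, if $|v-d^\circ_{j_i}(u_{r_i})|\le\zeta$, then $v>0$ and $\sigma_i^\circ\,(B_{j_i}(v)/v-a_i)\ge\kappa$.
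\end{itemize}
We work on this event, intersected with events of high probability. Take $\eta$ small compared with $\zeta$ and the stage lengths. Then take $\gamma$ small compared with $\kappa$ and $\eta3^{-I}$, and such that the closed cube of radius $3\gamma$ around $\theta^\circ$ lies in $\Theta_-$.

\medskip\noindent\emph{Step 2: two response functions.}
Choose disjoint intervals $V_i\subset(u_{r_i},u_{r_i}+\eta)$ of lengths $\eta3^{-i}$. Fix two arms $k_+,k_-\in G_2$ and define the \emph{register}
\[
\omega(z)=|G_2|\,(z_{k_+}-z_{k_-}),\qquad z\in\R^{G_2}.
\]
The answers available at stage $r$ will be stored as the codeword $\eta\sum_{i:r_i\le r}\sigma^\circ_i3^{-i}$. The codewords of two different lists of answers at stage $r$ are at least $2\eta3^{-I}$ apart.

For a group $G$, let $G'$ be the other group. A \emph{reading} for $G$ is a pair $(z,\sigma)$ with $z\in(\gamma\mathbb Z\cap[0,2])^{G'}$ and $\sigma\in\{-1,1\}^{G'}$. Put $|z|_1=\sum_jz_j$. We define a threshold $a(z)$ and a probability vector $\psi(z,\sigma)$ on $G$.
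\begin{itemize}
\item For $G=G_2$: if $|z|_1\in V_i$, set $a(z)=a_i$ and $\psi_{k_\pm}=(1\pm\sigma_{j_i}/2)/|G_2|$, and give weight $1/|G_2|$ to every other arm. If $|z|_1$ lies in no $V_i$, set $a(z)=0$ and let $\psi$ be uniform.
\item For $G=G_1$: set $a(z)=0$. Let $r<R$ be the last index with $u_r\le|z|_1$. Find the stage-$r$ codeword nearest to $\omega(z)$, with ties broken in a fixed way. Let $\psi$ be the vector $\alpha_r$ that the batch rule prescribes for the corresponding answers.
\end{itemize}
With $\Delta_k^\circ$ the gaps at $\theta^\circ$, let $w(z,\sigma)$ be the probability vector on $G$ that is proportional to $\psi_k(z,\sigma)/(\Delta_k^\circ)^2$. Its entries are at least $c>0$.

\medskip\noindent\emph{Step 3: the prior.}
For each group $G$, let $g$ run through the points of $(M/\sqrt n)\mathbb Z^{G'}$ with $|g_j-\delta_j^\circ|\le2\gamma$ for all $j\in G'$. For each such $g$, each reading $(z,\sigma)$ and each $k\in G$, define an effect vector $x=x^{G,g,z,\sigma,k}$ by
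\[
x_j=\begin{cases}
n^{-2}\,(1+\ind\{j=k\}), & j\in G,\\[3pt]
g_j+\dfrac{\Delta_j^\circ}{\sqrt{2n}}\Big(a(z)+\sigma_jL\sqrt{6-2z_j}\Big), & j\in G'.
\end{cases}
\]
Let $\varphi_n$ be a fixed smooth probability density, rescaled to have support in the ball of radius $n^{-3}$. Let $\chi:\R\to[0,1]$ be smooth, compactly supported in $(-1,1)$, and equal to one within distance $2\gamma$ of $\mu_0^\circ$. Put
\[
f_T(x)=e^{-\sqrt n}\sum_{G,g,z,\sigma,k}e^{-L^2\|z\|_2^2/2}\,w_k(z,\sigma)\,\varphi_n\big(x-x^{G,g,z,\sigma,k}\big),
\]
and let $\pi_T$ be proportional to $\pi(m,x)+\chi(m)f_T(x)$.

For large $T$, every added bump has compact support in $\Theta$, and arm $k$ is optimal throughout a bump with index $k$. The number of bumps, and each derivative of $\varphi_n$, is bounded by a power of $n$. The factor $e^{-\sqrt n}$ therefore gives $\pi_T\to\pi$ in $\cP$. Moreover $\pi_T\in\cP_Q$, and $(\pi_T,\theta_T)$ is regular.

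\medskip\noindent\emph{Step 4: the bumps determine the sampling.}
Since $\theta_T\in E_T$, there is a lattice point $g^*$ with $|g^*_j-\delta_j|\le\gamma/\sqrt n$ for all $j\in G'$. By Lemma~\ref{lem:post}, the bumps with indices $(G,g^*)$ have posterior mass at least $\exp(-J_G(t)-o(n))$. The bound \eqref{eq:upper} holds as before. Hence Lemma~\ref{lem:clock} gives \eqref{eq:clock} for both groups.

The support of $\pi$ is compact in $\Theta$. So there is an $r_0>0$, depending on $\pi$, such that $x_k\ge r_0$ for all $k\in G$ on the part of this support where an arm of $G$ is optimal. As $\Delta_k<1$, the contribution of $\pi$ to $P_G(t)$ is at most $\exp(-(1+r_0)^2J_G(t)+o(n))$. For $u(t)\ge\gamma/4$ we have $J_G(t)\ge\gamma n/5$, and this contribution is negligible compared with that of the bumps.

On a bump for $G$, replacing the $G$-coordinates by zero and the $G'$-coordinates by those of the center changes $\Lambda_t$ by $o(1)$. Lemma~\ref{lem:post}(c) thus gives the following description, valid up to $o(1)$ in total variation, uniformly for $u(t)\in[\gamma/4,1]$. Given that it pulls an arm of $G$, the sampler draws $(g,z,\sigma)$ with probability proportional to
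\begin{equation}\label{eq:weight}
\exp\Big(-\tfrac12L^2\|z\|_2^2+\sum_{j\in G'}\big(h_js_j(t)-\tfrac12h_j^2d_j(t)\big)\Big),
\qquad h_j=\sqrt{n_j}\,(x_j-\delta_j),
\end{equation}
where $x$ is the center of the bump. It then pulls arm $k$ with probability $w_k(z,\sigma)$.

For $k\in G$ define the \emph{share} $\phi_k(t)=p_k(t)\Delta_k^2/\sum_{j\in G}p_j(t)\Delta_j^2$. The process
\[
d_k(t)-\sum_{i<t}\phi_k(i)\big(v_G(i+1)-v_G(i)\big)
\]
is a martingale. It moves only at pulls in $G$, and then by $O(1/n)$. Stopped when $v_G$ exceeds $2$, its quadratic variation is $O(1/n)$. By Doob's inequality, uniformly in $t\le T$,
\begin{equation}\label{eq:lln}
d_k(t)=\sum_{i<t}\phi_k(i)\big(v_G(i+1)-v_G(i)\big)+\op(1).
\end{equation}
Since $w_k\ge c$, all shares are bounded below once $u(t)\ge\gamma/4$. Hence, for $u(t)\in[\gamma,1]$ and $k\neq0$,
\begin{equation}\label{eq:range}
c\gamma\le d_k(t)\le1+\gamma,\qquad|s_k(t)|\le b.
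\end{equation}

\medskip\noindent\emph{Step 5: the readings are correct.}
Let $u(t)\in[\gamma,1]$ and drop the argument $t$. Put $\lambda_j=\Delta_j^\circ/\Delta_j=1+O(\gamma)$. For $g=g^*$ we have
\[
h_j=e_j+\sigma_j\lambda_jL\sqrt{6-2z_j},\qquad
e_j=\lambda_ja(z)+\sqrt{n_j}\,(g_j^*-\delta_j)=a(z)+O(\gamma).
\]
Up to a term that is free of $(z,\sigma)$, the exponent in \eqref{eq:weight} therefore equals
\[
-\frac{L^2}{2}\sum_{j\in G'}(z_j-\lambda_j^2d_j)^2
+L\sum_{j\in G'}\sigma_j\lambda_j\sqrt{6-2z_j}\,(s_j-e_jd_j)
+\sum_{j\in G'}\big(e_js_j-\tfrac12e_j^2d_j\big).
\]
The second and third sums are bounded on the range \eqref{eq:range}. Some grid point lies within $\gamma$ of $(\lambda_j^2d_j)_j$ in every coordinate. So, as $L\to\infty$, the first term forces $\max_j|z_j-d_j|\le C\gamma$ with probability tending to one. Given $z$, the signs are independent, and $\sigma_j$ has log-odds
\[
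2L\lambda_j\sqrt{6-2z_j}\;d_j\,(s_j/d_j-e_j).
\]
Call a reading \emph{correct} if $\max_j|z_j-d_j|\le C\gamma$, and if $\sigma_j=\operatorname{sign}(s_j/d_j-a(z))$ for every $j\in G'$ with $|s_j/d_j-a(z)|\ge\kappa$. Since $\gamma$ is small compared with $\kappa$, we can fix $L$ so that, given $g=g^*$, the reading is correct with probability at least $1-\gamma$. This is uniform on the range \eqref{eq:range}.

Replacing $g^*$ by $g^*+Ml/\sqrt n$, with $l\in\mathbb Z^{G'}$, shifts $h_j$ by at least $M|l_j|$ in absolute value. On the range \eqref{eq:range},
\[
h_js_j-\tfrac12h_j^2d_j\le b|h_j|-\tfrac12c\gamma h_j^2 .
\]
So the total weight of all $g\ne g^*$ tends to zero uniformly as $M\to\infty$, while the weight of $g^*$ is bounded below independently of $M$. Fix $M$ such that $g=g^*$ with probability at least $1-\gamma$. By the definition of $w$ and of the shares, we have shown:
\begin{equation}\label{eq:rule}
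\text{if $\psi(z,\sigma)=\alpha$ for all correct readings, then }\phi_k(t)=\alpha_k+O(\gamma)\text{ for all }k\in G.
\end{equation}

\medskip\noindent\emph{Step 6: the sampler follows the batch rule.}
We index time by $u=u(t)$. By \eqref{eq:clock}, a correct reading has $|z|_1=u+O(\gamma)$. Also by \eqref{eq:clock}, no $d_k$ changes by more than $l+O(\gamma)$ over an interval of length $l$. We prove by induction on $r$ that, at time $u_r$:
\begin{itemize}
\item the counts of $G_1$ equal $d^\circ(u_r)+O(\eta)$;
\item the register, evaluated at the counts of $G_2$, equals $\eta\sum_{i:r_i<r}\sigma_i^\circ3^{-i}+O(\gamma)$.
\end{itemize}
Both claims hold for $r=0$. The initial interval $[0,\gamma]$, on which \eqref{eq:rule} is not available, contributes $O(\gamma)$ to all counts.

Assume the claims for $r$. During $[u_r,u_r+\eta]$ the counts of $G_1$ stay within $C\eta\le\zeta$ of $d^\circ(u_r)$. Let $i$ be a query with $r_i=r$. By (ii) and \eqref{eq:stack}, at times in $V_i$ that are further than $C\gamma$ from its endpoints, every correct reading for $G_2$ has $|z|_1\in V_i$ and $\sigma_{j_i}=\sigma_i^\circ$. By \eqref{eq:lln} and \eqref{eq:rule}, the register gains $\sigma_i^\circ\eta3^{-i}+O(\gamma)$ over $V_i$. It changes by $O(\gamma)$ over each interval between these windows. So throughout $[u_r+\eta,u_{r+1}]$ it is within $O(\gamma)$ of the true stage-$r$ codeword. This proves the second claim for $r+1$.

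Because $\gamma$ is small compared with $\eta3^{-I}$, every correct reading for $G_1$ during $[u_r+\eta,u_{r+1}-C\gamma]$ decodes the true answers and selects $\alpha_r$. By \eqref{eq:lln} and \eqref{eq:rule}, the counts of $G_1$ grow over the stage by $\alpha_r(u_{r+1}-u_r)+O(\eta)$. This proves the first claim for $r+1$.

At the horizon we thus have $d_k(T)=d_k^\circ(1)+O(\eta)$ for $k\in G_1$. We also have $d_k(T)=1/|G_2|+O(\eta)$ for $k\in G_2$, since the windows have total length below $\eta$. Finally, $d_0(T)\to1$ by Lemma~\ref{lem:post}(a). All these errors are at most $\zeta$. By (i) and \eqref{eq:stack}, with probability at least $1-\varepsilon$ for large $T$, the vector $(s_k(T),d_k(T))_k$ is within $\varepsilon$ of a vector with law $\bar\nu$.
\end{proof}

\subsection{Universality}\label{sec:main}

The sets $E_T$ fill a fixed fraction of $Q$ at arbitrarily fine scales, and this fraction does not depend on the prior. Repeated perturbations therefore reach almost every parameter.

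\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:model}--\ref{ass:ts} hold. There is a residual set of priors $\pi\in\cP$, all positive on $\Theta$, such that the following holds for Lebesgue-almost every $\theta\in\Theta_-$.
\begin{itemize}
\item[(a)] The set of limit points, as $T\to\infty$, of the law of $(s_k(T),d_k(T))_{k\in G_1}$ is exactly $\cM$.
\item[(b)] For every $\nu\in\cM$ there is a sequence of horizons along which $\cL_T(\pi,\theta)\to\bar\nu$. Along it, the local experiments converge weakly to the product of the diffusion bandit experiment with law $\nu$ and a Gaussian shift for the remaining coordinates.
\end{itemize}
The same statements hold with $G_1$ and $G_2$ interchanged.
\end{theorem}

\begin{proof}
Fix a batch rule, $\varepsilon$ and $\theta^\circ$. Let $\nu$, $\gamma$, $M$ and $Q$ be as in Proposition~\ref{prop:program}, and define
\[
U(\pi)=\big\{\theta\in Q:\ \rho(\cL_T(\pi,\theta),\bar\nu)<2\varepsilon\text{ for some }T\ge1/\varepsilon\big\}.
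\]
For a fixed history, the sampling probabilities are continuous in $\pi$. By Scheff\'e's lemma, the law of the first $T$ rounds is continuous in total variation as a function of $(\pi,\theta)$. Hence $\cL_T$ is weakly continuous, and $\{(\pi,\theta):\theta\in U(\pi)\}$ is open. By dominated convergence,
\begin{equation}\label{eq:lsc}
\Leb\big(U(\pi)\setminus U(\pi')\big)\to0\quad\text{as }\pi'\to\pi.
\end{equation}
In particular, the sets $\mathcal O_l=\{\pi:\Leb U(\pi)>\Leb Q-1/l\}$, $l\in\mathbb N$, are open.

We show that they are dense. Let $\mathcal O\subset\cP$ be open and nonempty, and let $m^*$ be the supremum of $\Leb U(\pi)$ over $\pi\in\mathcal O\cap\cP_Q$. Take such a $\pi$, and the $\pi_T$ of Proposition~\ref{prop:program}. For large $T$ we have $\pi_T\in\mathcal O\cap\cP_Q$ and $E_T\subset U(\pi_T)$. With $\beta=(2\gamma/M)^{K-1}$,
\[
\Leb(E_T\cap F)\to\beta\Leb F\quad\text{for every measurable }F\subset Q.
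\]
This is immediate for boxes and extends by approximation. Taking $F=Q\setminus U(\pi)$ and using \eqref{eq:lsc}, we obtain
\[
m^*\ge\Leb U(\pi)+\beta\big(\Leb Q-\Leb U(\pi)\big).
\]
Since $\beta>0$ does not depend on $\pi$, taking the supremum gives $m^*=\Leb Q$. So each $\mathcal O_l$ is dense, and $U(\pi)$ has full measure in $Q$ for a residual set of priors.

For a given rule and $\varepsilon$, countably many of the cubes $Q$ cover $\Theta_-$. Choose countably many batch rules whose terminal laws are dense among all terminal laws, and let $\varepsilon$ run through $1/2,1/3,\dots$. Intersect the resulting residual sets with the set of priors that are positive on $\Theta$. For a prior in this intersection and almost every $\theta$, the law $\bar\nu$ of each chosen rule is a limit point of $\cL_T(\pi,\theta)$. The set of limit points is closed, so by Lemma~\ref{lem:batch} it contains $\bar\nu$ for every $\nu\in\cM$. Together with Proposition~\ref{prop:budget}, this proves (a) and the first statement in (b).

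By \eqref{eq:laq}, the likelihood ratio processes converge under $h=0$ along the same horizons. Their limits are positive, and have expectation one because the $d_k$ are bounded. This gives mutual contiguity and weak convergence of the experiments. Finally, intersect with the residual set obtained by interchanging the groups.
\end{proof}

Let $\tau_{k,T}=S_{k,T}/\sqrt{D_{k,T}}$ be the $t$-statistic for $\mu_k$ with known variance, set to zero if $D_{k,T}=0$.

\begin{corollary}\label{cor:t}
For the priors and parameters in Theorem~\ref{thm:main}, every arm $k\ne0$ and every probability law $F$ on $\R$, there is a sequence of horizons along which $\tau_{k,T}$ converges in law to $F$. In particular, for every $c\in(0,\infty)$,
\[
\liminf_{T\to\infty}\mathrm P_\theta(|\tau_{k,T}|\le c)=0,\qquad
\limsup_{T\to\infty}\mathrm P_\theta(|\tau_{k,T}|\le c)=1.
\]
\end{corollary}

\begin{proof}
We use the optional stopping device of \citet{robbins1952}. Say $k\in G_1$. Let $X\sim F$ be known at time zero, and let $a\in(0,1)$. In the diffusion bandit, pull only arm $k$ until the first $u\in[a,1]$ with $W_k(u)=X\sqrt u$, and pull another arm afterwards. Then $d_k\ge a$, and $s_k/\sqrt{d_k}=X$ whenever such a $u$ exists. By the law of the iterated logarithm at zero, this event has probability tending to one as $a\downarrow0$. By Theorem~\ref{thm:main} and the continuous mapping theorem, the law of $s_k/\sqrt{d_k}$ is a limit point of the laws of $\tau_{k,T}$ for each $a$. Hence so is $F$. For the last claim, take point masses at $c+1$ and at $0$.
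\end{proof}

\subsection{Calibration}\label{sec:cal}

By Corollary~\ref{cor:t}, no constant widening of the Wald interval restores its coverage. An average form of validity nevertheless holds for every sampling policy. The argument adapts the calibration theorem of \citet{dawid1982} and the averaging over parameters of \citet{woodroofe1986}.

\begin{proposition}\label{prop:cal}
Let Assumption~\ref{ass:model}(a) hold, with any sampling policy that does not depend on $\theta$. Fix an arm $k$ and $q>1$. Let $T_1\le T_2\le\dots$ be stopping times that do not depend on $\theta$, with $D_{k,T_1}\ge1$ and $D_{k,T_{i+1}}\ge qD_{k,T_i}$ whenever these times are finite. Then, for Lebesgue-almost every $\theta$, the empirical law of $\tau_{k,T_1},\dots,\tau_{k,T_l}$ converges to $\mathcal N(0,1)$ as $l\to\infty$, almost surely on the event that all $T_i$ are finite.
\end{proposition}

\begin{proof}
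Draw the arm means independently from $\mathcal N(0,1)$, without changing the policy. On $\{T_i<\infty\}$, the posterior formula shows that
\[
X_i=(S_{k,T_i}-\mu_k)/\sqrt{D_{k,T_i}+1}
\]
is standard normal given $\cF_{T_i}$. For $i<j$ and on $\{T_j<\infty\}$, the variable $X_i-c_{ij}X_j$ is $\cF_{T_j}$-measurable, where
\[
c_{ij}^2=(D_{k,T_i}+1)/(D_{k,T_j}+1)\le2q^{i-j}.
\]
Let $f$ be bounded and Lipschitz, with mean zero under $\mathcal N(0,1)$. The variables $f(X_i)\ind\{T_i<\infty\}$ are then centered, with covariances $O(q^{-|i-j|/2})$. Their averages tend to zero almost surely, by Chebyshev's inequality along the squares and by boundedness in between. Apply this to a countable convergence-determining class of $f$. Since $\tau_{k,T_i}=(1+o(1))X_i+o(1)$, Fubini's theorem completes the proof.
\end{proof}

\section{Illustration with a uniform prior}\label{sec:example}

Theorem~\ref{thm:main} involves priors with fine structure, and horizons that may be very sparse. At special parameters neither is needed. Take $K=3$, rewards as in Assumption~\ref{ass:model}(a), and Thompson sampling with the uniform prior on the convex polytope
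\[
\Theta=\big\{(m,x):\ |m|<1,\ \ x_1,x_2>-5,\ \ 3x_1+x_2<-4,\ \ x_1+x_2<-2\big\}.
\]
Let the true means be $(0,-1,-2)$. This is an interior point of $\Theta$, and no two arms are tied. The nearest effect vectors at which arms $1$ and $2$ become optimal are $x^1=(0,-4)$ and $x^2=(-2,0)$. The truth is their midpoint, so each pull gives the same expected evidence against both.

\begin{proposition}\label{prop:arcsine}
In this example, with $W$ a standard Brownian motion, $(s_1,d_1,s_2,d_2)(T)$ converges in law to
\[
\Big(\int_0^1\ind\{W>0\}\,\dd W,\ \int_0^1\ind\{W>0\}\,\dd u,\ -\int_0^1\ind\{W\le0\}\,\dd W,\ \int_0^1\ind\{W\le0\}\,\dd u\Big).
\]
In particular, $D_{1,T}/(2\log T)$ converges in law to the arcsine distribution, and $\mathrm P(\tau_{1,T}>0)\to1/3$.
\end{proposition}

\begin{proof}
Lemmas~\ref{lem:post} and~\ref{lem:clock} are available, because the constant sequence is regular. Arm $k\in\{1,2\}$ is optimal on a triangle of effect vectors with vertex $x^k$. On this triangle, $(x_j-x_j^k)(x_j^k-\delta_j)\ge0$ for $j=1,2$. Hence
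\[
\Lambda_t(x)\le\Lambda_t(x^k)+\sum_{j=1}^2\frac{S_{j,t}^2}{2D_{j,t}}\le\Lambda_t(x^k)+\log^2n .
\]
The part of the triangle within distance $1/n$ of $x^k$ has area at least $cn^{-2}$, and there $\Lambda_t=\Lambda_t(x^k)+O(1)$. Let $G=\{1,2\}$. By Lemma~\ref{lem:post}(c), with high probability and uniformly in $t\in[T^\eta,T]$,
\begin{equation}\label{eq:odds}
\log p_k(t)=\Lambda_t(x^k)+O(\log^2n)=-J_G(t)\pm\sqrt{2n}\,\big(s_1(t)-s_2(t)\big)+O(\log^2n).
\end{equation}
The sign is plus for $k=1$ and minus for $k=2$. The middle term is $o(n)$ by Lemma~\ref{lem:post}(a). So Lemma~\ref{lem:clock} gives \eqref{eq:clock} for $v=d_1+d_2$.

Now generate the noise of both arms from one Brownian motion $W$ on the clock $v$. A pull of arm $k$ occupies the next interval of length $1/n_k$. The increment of $W$ over this interval is added to $s_1$ if $k=1$, and subtracted from $s_2$ if $k=2$. This does not change the law of the experiment, and it gives $s_1-s_2=W(v)$. Let $\iota(v)$ indicate that arm $1$ occupies clock time $v$, and set $\iota=\ind\{W>0\}$ beyond $v(T)$. The process $\iota$ is adapted to the filtration of $W$, enlarged by the rewards of arm $0$ and the sampler's randomization. Moreover,
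\[
s_1(T)=\int_0^{v(T)}\iota\,\dd W,\qquad d_1(T)=\int_0^{v(T)}\iota\,\dd v .
\]

Consider a pull in $G$ after round $T^\eta$ at which $|W(v)|\ge n^{-1/4}$. By \eqref{eq:odds}, it goes against the sign of $W(v)$ with conditional probability at most $\exp(-n^{1/4})$. There are $O(n)$ pulls in $G$, so with high probability none of them does. The earlier pulls occupy clock time $\eta+\op(1)$, and $\eta$ is arbitrary. As $W$ is continuous and its zero set is Lebesgue-null, $\int_0^2|\iota-\ind\{W>0\}|\,\dd v\to0$ in probability. It\^o's isometry and $v(T)\to1$ give the stated convergence.

The limit of $d_1(T)=D_{1,T}/(2\log T)$ is identified by L\'evy's arcsine law. By Tanaka's formula, the limit of $s_1(T)$ is $W_1^+-L_1/2$, where $L$ is the semimartingale local time of $W$ at zero. The pair $(W_1,L_1)$ has density $(2\pi)^{-1/2}(|w|+l)\exp(-(|w|+l)^2/2)$ on $\R\times(0,\infty)$; see \citet[Section~6.3]{karatzas1991}. So $|W_1|/(|W_1|+L_1)$ is uniform on $(0,1)$ and independent of the sign of $W_1$. The limit of $s_1(T)$ therefore has no atom at zero, and is positive with probability $\frac12\cdot\frac23=\frac13$.
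\end{proof}

\end{document}
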